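# Learning from Assumptions on Optimal Costs: Lower Bounds and the Limits of Spreading

Claude

*Autonomous unpublished manuscript*

Spreading accelerates Q-learning by letting one experience update many states whose action values are related in a known way. We ask how much acceleration is possible when only the optimal costs of the states are known to be related. Consider a problem with $A$ actions and effective horizon $H$, whose state-action pairs are sampled equally often and whose states are grouped into cells of at least $M$ states. If the optimal cost is constant on each of two or more cells, estimating it within $\varepsilon$ takes $H^3/(\varepsilon^2M^{1/A})$ experiences per pair. If only its differences within cells are known, the number is $\min\{H^3,H^4M^{-1/A}\}/\varepsilon^2$. These worst-case rates are exact up to logarithmic factors, for small $\varepsilon$ and fixed numbers of actions and cells. We also show that a learner which is monotone in the observed costs cannot gain any power of $M$. This covers spreading and replay under all schedules that do not depend on those costs.

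## 1 Introduction

A reinforcement learning agent in a Markov Decision Process (MDP) takes an action $a$ at a state $x$, pays a cost $r$ and observes a next state $y$. From such experiences it estimates the action values $Q^*(x,a)$ and the optimal costs $V^*(x)=\min_aQ^*(x,a)$. Q-learning [14] changes one table entry per experience. Ribeiro and Hemerly [11] let the experience at time $t$ act on every pair:

$$Q(x,a)\leftarrow(1-\alpha_t\sigma_t)Q(x,a)+\alpha_t\sigma_t\big[r_t+\gamma\min_bQ(y_t,b)+K(x,a)\big].\tag{1}$$

Here $\alpha_t$ is the learning rate, the spreading function $\sigma_t=\sigma_t(x,a)$ measures similarity to the visited pair, and $K$ carries known differences between action values. They establish convergence when the spreading decays with the learning rate. They also report faster learning on a robot with three actions when spreading is combined with the replay of Dyna-Q [12]. They give no bound on the possible gain.

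Two kinds of prior knowledge should be distinguished. The first concerns action values. If $M$ states share them, their experiences can be pooled, and each state needs $M$ times fewer. The second concerns optimal costs alone. A designer may know that positions at the same distance from a target are equally costly, without knowing which way the robot should turn at any of them. It is natural to ask whether the approach of [11] extends to this weaker knowledge.

In what follows, we show that when experience is distributed evenly over the states, the best possible gain falls from $M$ to about $M^{1/A}$, where $A$ is the number of actions. We first prove lower bounds for arbitrary learners. We then construct an estimator that nearly attains them when the groups of related states are few. Finally, we show that update (1) gains no power of $M$ under any schedule chosen independently of the observed costs.

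## 2 Weakening the Cost Assumption

Let the state space $\mathcal X$ be finite, with $A\ge2$ actions, random costs in $[0,1]$ and discount factor $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$, so that $0\le V^*\le H$.

A *cost assumption* consists of a partition of $\mathcal X$ into $m$ cells, each with at least $M$ states, and a known function $h$. An MDP obeys it if $V^*-h$ is constant on each cell. We speak of a *level* assumption when $h=0$ and of a *slope* assumption in general. These are the analogues for $V^*$ of the two variants in [11], which use similarity and rates of variation respectively. Nothing else is assumed about the dynamics.

The learner receives $n$ independent experiences from each state-action pair. It *succeeds* if, on every MDP that obeys the assumption, its estimate satisfies $\|\hat V-V^*\|_\infty\le\varepsilon$ with probability at least $2/3$. As with a robot, the learner cannot choose the states at which its experience is gathered. This restriction matters, since under a level assumption it could otherwise study a single state of each cell.

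Our benchmark is the bound of Azar, Munos and Kappen [1]. Without any assumption, and for $\varepsilon<1$, solving the empirical model gives accuracy $\varepsilon$ with probability $1-\delta$ from

$$O\big(H^3\varepsilon^{-2}\ln(|\mathcal X|A/\delta)\big)\tag{2}$$

experiences per pair. They take the costs as known. Estimating the costs adds a lower-order term, by Hoeffding's inequality.

**Theorem 1** *Let $0<\varepsilon\le H/(200A^2)$ and $c=10^{-7}$.*

*(a) Under the level assumption with two cells of $M$ states, no learner succeeds if*

$$n\le\frac{c\,H^3}{A^4\varepsilon^2M^{1/A}}.\tag{3}$$

*If an integer $n\ge\log_2(100M)$ satisfies (3), then no learner succeeds from a single trajectory of at most $Mn/6$ steps either, however it selects its actions. Both claims hold even if the action values are known to vary by at most $100A^2\varepsilon/H$ within each cell.*

*(b) There is a slope assumption with one cell of $M+2$ states under which no learner succeeds if*

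$$n\le\frac{c}{A^4\varepsilon^2}\min\Big\{H^3,\frac{H^4}{M^{1/A}}\Big\}.\tag{4}$$

In part (b) the whole cost surface is known up to one additive constant. In the worst case, this knowledge leaves the rate $H^3/\varepsilon^2$ unchanged until there are about $H^A$ states.

## 3 Proof of the Lower Bounds

The idea is to build two populations of states. The best action is slightly better at every state of one population than at any state of the other, but the difference shows only in statistics that involve all $A$ actions at once.

### 3.1 Relating Two Populations of States

Let $0<p\le1/2$ and $\eta>0$, and suppose that $u=4A^2\eta\le p/2$. For a *type* $t\in\{0,\dots,2A\}$ and an action $a\in\{1,\dots,A\}$, put

$$p_a(t)=p-\eta(t-2a+1)^2\in[p-u,p].$$

Then $\max_ap_a(t)$ equals $p$ for odd $t$ and $p-\eta$ for even $t$. Let $\pi_0$ and $\pi_1$ be the probability distributions that give weight $\binom{2A}{t}2^{1-2A}$ to the even and to the odd types, respectively.

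**Lemma 1** *Each of $M$ states draws a hidden type $t$ independently from $\pi_i$. It then reveals, for each action $a$, $n$ independent Bernoulli variables of mean $p_a(t)$. If $n\le pM^{-1/A}/(200u^2)$, the laws of the data for $i=0$ and $i=1$ are within $1/5$ in total variation.*

*Proof.* Let $P_t$ be the law of the $nA$ bits of one state of type $t$, and let $\bar P_i=\sum_t\pi_i(t)P_t$. We take the type $t=A$ as a reference. Put

$$d_a(t)=\frac{p_a(t)-p_a(A)}{\sqrt{p_a(A)(1-p_a(A))}}.$$

This is a polynomial in $t$ of degree at most two, and $d_a(t)^2\le\rho:=4u^2/p$. Computing one bit at a time gives

$$\sum_\omega\frac{P_t(\omega)P_{t'}(\omega)}{P_A(\omega)}=\prod_a\big(1+d_a(t)d_a(t')\big)^n.$$

Let $\mu=\pi_0-\pi_1$, and let $a(j)$ be the action of the $j$-th bit. Expanding the product over subsets $I$ of the bits, we obtain

$$\sum_\omega\frac{(\bar P_0-\bar P_1)^2}{P_A}=\sum_I\Big(\sum_t\mu(t)\prod_{j\in I}d_{a(j)}(t)\Big)^2.\tag{5}$$

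The weights $\mu(t)=(-1)^t\binom{2A}{t}2^{1-2A}$ form a finite difference of order $2A$, so they annihilate polynomials of lower degree. All terms with $|I|<A$ therefore vanish.

For $k\ge A$ there are $\binom{nA}{k}\le(en)^k$ sets of size $k$, and each contributes at most $4\rho^k$. The hypothesis gives $en\rho\le M^{-1/A}/18$. Hence (5) is at most $8\cdot18^{-A}/M$.

Since $\binom{2A}{A}\ge4^A/(2\sqrt A)$, we have $\bar P_0+\bar P_1\ge P_A/\sqrt A$. Thus

$$\sum_\omega\Big(\sqrt{\bar P_0}-\sqrt{\bar P_1}\Big)^2\le\sum_\omega\frac{(\bar P_0-\bar P_1)^2}{\bar P_0+\bar P_1}\le\frac{8\sqrt A\,18^{-A}}{M}\le\frac1{25M}.$$

The left side is the squared Hellinger distance. It is subadditive over the $M$ independent states, and its square root bounds the total variation. ∎

### 3.2 Proof of Theorem 1

Take $\eta=25\varepsilon/H^2$, so that $u=100A^2\varepsilon/H^2\le1/(2H)$. In each part we give two random MDPs, an even one and an odd one, whose optimal costs differ by more than $2\varepsilon$. A successful learner would distinguish them with error at most $1/3$ on each side. It therefore suffices to show that the laws of the data are at total variation distance less than $1/3$.

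**Part (a).** Let $p=1/H$. The states of one cell, $\mathcal X_1$, have cost 1, and those of the other, $\mathcal X_0$, have cost 0. Each $x\in\mathcal X_1$ has a type $t_x$ drawn independently from $\pi_i$.

Action $a$ at $x\in\mathcal X_1$ leads to $\mathcal X_0$ with probability $p_a(t_x)$, and to $\mathcal X_1$ otherwise. Every action in $\mathcal X_0$ leads to $\mathcal X_1$ with probability $1/H$, and to $\mathcal X_0$ otherwise. The next state is always uniform within its cell.

The number $\bar p=\max_ap_a(t_x)$ does not depend on $x$. Substitution in the Bellman equation shows that

$$V^*=\gamma D\ \text{ on }\mathcal X_0,\qquad V^*=(1+\gamma)D\ \text{ on }\mathcal X_1,\qquad D=\frac1{1-\gamma^2+\gamma\bar p}\in[H/3,H].$$

So the level assumption holds for every draw of the types. Changing $\bar p$ from $p$ to $p-\eta$ raises the optimal cost on $\mathcal X_1$ by at least $(1+\gamma)\gamma\eta H^2/9\ge25\varepsilon/12$. The action values exceed $V^*$ by at most $uD\le100A^2\varepsilon/H$.

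The only informative data are the bits that say whether an experience left $\mathcal X_1$. Under (3), Lemma 1 bounds the total variation by $1/5$.

Now consider a trajectory of $T\le Mn/6$ steps started in $\mathcal X_0$. Draw in advance the independent uniform states at which it will land on its first $T$ transitions to $\mathcal X_1$, counting transitions from $\mathcal X_1$ itself. Some state appears $n$ or more times in this list with probability at most

$$M\Big(\frac{eT}{Mn}\Big)^n\le M2^{-n}\le\frac1{100}.$$

Outside this event, the trajectory can be simulated from the $n$ bits per pair of Lemma 1 and independent randomness. The total variation is therefore at most $1/5+1/100$.

**Part (b).** There are two core states, $x_1$ of cost 1 and $x_0$ of cost 0. There are also $M$ outer states of cost 0, with types drawn independently from $\pi_i$. Let $p=1/2$, and let $\theta=\eta$ in the even case and $\theta=0$ in the odd case.

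Under every action, $x_1$ moves to $x_0$ with probability $1/H-\theta$, and $x_0$ moves to $x_1$ with probability $1/H+\theta$. Otherwise they stay. Action $a$ at an outer state $x$ leads to $x_0$ with probability $p_a(t_x)$, and to $x_1$ otherwise.

With $D=H/(1+2\gamma)$, the Bellman equation gives

$$V^*(x_0)=\gamma D(1+H\theta),\qquad V^*(x_1)=V^*(x_0)+D,$$

and $V^*(x)=\gamma\big[V^*(x_0)+(\tfrac12+\theta)D\big]$ at each outer state. Since $\gamma H+1=H$, passing from the odd to the even case adds the same amount $\gamma HD\eta\ge25\varepsilon/6$ at every state. Both cases thus obey the slope assumption in which $h$ is the optimal cost of the odd case.

Under (4), Lemma 1 bounds the total variation at the outer states by $1/5$. The core supplies $2nA$ further independent bits, each with Kullback–Leibler divergence at most $2H\eta^2$. Their total divergence is at most $2500nA\varepsilon^2/H^3<10^{-4}$. By Pinsker's inequality they add less than $1/100$. ∎

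### 3.3 Approximate Assumptions on Action Values

Part (a) also shows how fragile pooling is. Suppose that each $Q^*(\cdot,a)$ varies by at most $\kappa$ within a cell. Consider the aggregated MDP in which a cell acts as a uniformly drawn member. The cell averages of $Q^*$ have Bellman residual at most $\gamma\kappa$ there, so its action values are within $H\kappa$ of $Q^*$ (cf. [13]). For $\kappa\le\varepsilon/(2H)$, bound (2) then applies per cell instead of per state, which is the full gain $M$.

On the other hand, for $2\le k\le A$, the construction in (a) works with $k$ in place of $A$ if the remaining actions are given probability $p-u$. A tolerance of $100k^2\varepsilon/H$ therefore limits the gain to order $M^{1/k}$, up to logarithms. In particular, a constant factor in the accuracy of the prior separates a gain of $M$ from a gain of at most about $\sqrt M$.

## 4 Embedding Knowledge about Optimal Costs

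At every state, some action has zero Bellman residual for $V^*$. The product of the residuals over the actions thus vanishes, whichever action is optimal, and such products can be averaged over a cell. Large residuals at bad actions would make this average too noisy. We therefore begin by replacing each residual with a bounded score.

### 4.1 Methodology

Let $Y_1,\dots,Y_{2n}$ be independent copies of a variable $Y$ with $|Y|\le H$ and mean $g$. Put

$$W^2=H^2+\sum_{i>n}Y_i^2,\qquad R^2=H^2+n\,\mathbb EY^2,\qquad S_k=\sum_{i\le k}Y_i.$$

Let $N$ be the first $k\le n$ with $|S_k|\ge W$, or $N=n$ if there is none. The *score* is $Z=S_N/(2W)$.

**Lemma 2** *We have $|Z|\le1$ and $|\mathbb EZ|\le n|g|/(2H)$. If $g>0$, then $\mathbb EZ\ge\frac1{256}\min\{1,ng/R\}$.*

*Proof.* The first claim follows from $|S_N|\le W+H$. Since $W$ is independent of $Y_1,\dots,Y_n$, Wald's identity gives

$$\mathbb E[Z\mid W]=\frac{g\,\mathbb E[N\mid W]}{2W},$$

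which proves the second.

Let $g>0$, let $v$ be the variance of $Y$, and put $\ell=\min\{n,\,W/(2g),\,W^2/(8v)\}$. If $N<\ell$, then $|S_k-kg|\ge W/2$ for some $k<\ell$. Given $W$, this has probability at most $4\ell v/W^2\le1/2$ by Kolmogorov's inequality. Hence

$$\mathbb E[Z\mid W]\ge\frac14\min\Big\{\frac{ng}{W},\ \frac12,\ \frac{gW}{8v}\Big\}.$$

As $R^2\ge nv$, this is at least $\frac1{128}\min\{1,ng/R\}$ whenever $R/4\le W\le2R$.

It remains to show that this event has probability at least $1/2$. The variable $W^2$ has mean $R^2$ and variance at most $H^2R^2$. Markov's inequality gives $\mathbb P(W>2R)\le1/4$. The event $W<R/4$ is impossible if $R\le4H$, and otherwise has probability below $1/4$ by Chebyshev's inequality. ∎

Given $2n$ experiences per pair and $\delta\in(0,1)$, put

$$L=\ln\frac{2m}{\delta}+m\ln\big(1+n\sqrt M\big),\qquad\beta=\sqrt{2L/M},\qquad\zeta=\frac{H}{n\sqrt M}.$$

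The estimator proceeds as follows.

1. In each cell, the constants that can be added to $h$ while keeping it in $[0,H]$ form an interval. Place a grid of spacing $\zeta$ on it, starting at its left end. Choosing one grid point per cell defines a *candidate* $V$.
2. For each candidate and each pair $(x,a)$, compute the score $Z_{xa}(V)$ of the variable $Y=r+\gamma V(y)-V(x)$.
3. Accept $V$ if, in every cell, the average over its states of $\prod_aZ_{xa}(V)$ is at most $2\beta$.
4. Return the pointwise minimum $\hat V$ of the accepted candidates, or zero if there are none.

### 4.2 Results

**Theorem 2** *Suppose that $\tau:=600(L/M)^{1/(2A)}\le1$. On every MDP obeying the assumption, with probability at least $1-\delta$,*

$$0\le V^*-\hat V\le\tau\sqrt{2H^4/n}.\tag{6}$$

*Under a level assumption, on the same event,*

$$0\le V^*-\hat V\le3\tau\sqrt{H^3/n}+4\tau H^2/n.\tag{7}$$

*Proof.* There are at most $(1+n\sqrt M)^m$ candidates. For a fixed candidate, the scores of distinct pairs are independent. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every average in step 3 is within $\beta$ of its mean. We work on this event.

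For a pair $z=(x,a)$, let $g_z(V)$ and $R_z(V)$ be the quantities $g$ and $R$ of Lemma 2. With $\Delta=V^*-V$,

$$g_z(V)=Q^*(z)-V^*(x)+\Delta(x)-\gamma\,\mathbb E_z\Delta(y).\tag{8}$$

Some candidate $V^\circ$ has $0\le V^*-V^\circ\le\zeta$. By (8), its residual at an optimal action is at most $\zeta$ in absolute value. By Lemma 2, each of its products has mean at most $n\zeta/(2H)\le\beta$. So $V^\circ$ is accepted, and $\hat V\le V^*$.

Now let $V$ be any accepted candidate. Its cell averages have mean at most $3\beta$. If all the pairs of some cell had $ng_z>\tau R_z$, Lemma 2 would make that mean at least $(\tau/256)^A>3\beta$. Therefore each cell $j$ contains a pair $z_j$ with

$$g_{z_j}(V)\le\tau R_{z_j}(V)/n.\tag{9}$$

The function $\Delta$ is constant on cells. In a cell where it is largest, (8) gives $g_{z_j}\ge(\max\Delta)/H$. Since $R_z\le H\sqrt{2n}$, inequality (9) proves (6).

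For (7), let $h=0$, so that $V$ is also constant on cells, and regard both functions as vectors indexed by cells. Let $\bar P_{jk}$ be the probability that $z_j$ leads to cell $k$. The matrix $G=(I-\gamma\bar P)^{-1}$ is nonnegative, with row sums $H$.

Let $b_j=\mathbb EY^2$ at $z_j$, and put

$$\phi_j=\tau\big(H/n+\sqrt{b_j/n}\big),\qquad\Phi=\max_j(G\phi)_j.$$

By (9), $g_{z_j}\le\phi_j$. By (8), $(I-\gamma\bar P)\Delta\le\phi$, and so $\Delta\le\Phi$.

To bound $\Phi$, put $U=H-V\in[0,H]$. At $z_j$ we have $U_j-Y=(1-r)+\gamma U(y)$, and the square of the right side is at most $2H+\gamma U(y)^2$. Taking expectations,

$$b_j\le2H+\gamma(\bar PU^2)_j-U_j^2+2U_jg_{z_j}\le2H+2H\phi_j-\big((I-\gamma\bar P)U^2\big)_j.$$

Multiplying by $G$ gives $Gb\le2H(H+\Phi)$. By the Cauchy–Schwarz inequality, $G\sqrt b\le\sqrt{H\,Gb}$. Consequently

$$\Phi\le\frac{\tau H^2}{n}+\tau\sqrt{\frac{2H^2(H+\Phi)}{n}}\le\frac{\tau H^2}{n}+\tau\sqrt{\frac{2H^3}{n}}+\frac\Phi2+\frac{\tau^2H^2}{n}.$$

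Since $\tau\le1$, this proves (7). ∎

**Corollary** *Let $\varepsilon\le M^{-1/(2A)}/(100A^2)$. Up to a factor $A^4m^{1/A}$, absolute constants and logarithms of $|\mathcal X|$, $A$, $H$ and $1/\varepsilon$, the worst-case number of experiences per pair needed to succeed is*

$$\frac{H^3}{\varepsilon^2M^{1/A}}\quad\text{for level assumptions with }m\ge2,$$

$$\frac1{\varepsilon^2}\min\Big\{H^3,\frac{H^4}{M^{1/A}}\Big\}\quad\text{for slope assumptions with }m\ge1.$$

*Proof.* The lower bounds are those of Theorem 1, with absorbing cells of zero cost added if necessary.

For the upper bounds take $\delta=1/3$. If $\tau\le1$, bound (7) asks for $n$ of order $\tau^2H^3/\varepsilon^2$, since its second term is dominated for $\varepsilon$ in the stated range. Bound (6) asks for $n$ of order $\tau^2H^4/\varepsilon^2$. Bound (2) is always available, and it also covers the case $\tau>1$. ∎

The same results apply to action values as long as the rates exceed $H^2/\varepsilon^2$. An estimate of $Q^*$ yields one of $V^*$. Conversely, the empirical mean of $r+\gamma\hat V(y)$ estimates $Q^*$ with additional error $O\big(H\sqrt{\ln(|\mathcal X|A/\delta)/n}\big)$, by Hoeffding's inequality applied to $r+\gamma V^*(y)$.

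## 5 Limits of Spreading and Replay

Call a learner *monotone* if, with the observed next states and its own randomisation held fixed, its estimate is nondecreasing in each observed cost.

Update (1) with $0\le\alpha_t\sigma_t\le1$ is nondecreasing in the table and in $r_t$. Any sequence of such updates is therefore monotone, provided that the initial table, the parameters $\alpha_t,\sigma_t,K$ and the order of updates do not depend on the observed costs. This allows permanent or vanishing spreading, unlimited replay and the two training phases of [11]. Solving the empirical model is monotone as well.

**Theorem 3** *Let $\varepsilon\le H/12$. Under the level assumption with one cell of $M$ states, no monotone learner succeeds if*

$$n\le\frac{H^2}{1350\,\varepsilon^2\ln(40M)}.$$

*Proof.* Put $\eta=3\varepsilon/H\le1/4$, so that $n\eta^2\le1/(150\ln(40M))$. In all the MDPs below, the next state is uniform and independent of the cost.

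In the first MDP, every cost is a fair bit, and $V^*=H/2$. In the second, each state independently selects one of the actions 1 and 2 uniformly at random. The cost of that action is a bit of mean $1/2-\eta$, and all other actions cost 1. Here $V^*=H/2-3\varepsilon$. We show that data from the first MDP can be made to resemble data from the second by only *raising* costs.

Let $P$ and $P'$ be the laws of $n$ bits of means $1/2$ and $1/2-\eta$, and let $\Lambda=P'/P$. Under either law, $\ln\Lambda$ is a sum of $n$ independent terms, each with range at most $5\eta$ and mean at most $4\eta^2$ in absolute value. The mean of the sum is thus at most $0.1$ in absolute value.

The event $B=\{|\Lambda-1|>1/2\}$ requires $|\ln\Lambda|>0.4$. Hoeffding's inequality gives

$$P(B)+P'(B)\le4\exp\Big(-\frac{0.18}{25n\eta^2}\Big)\le\frac1{10M}.$$

Let $f$ be $\Lambda-1$ clipped to $[-1/2,1/2]$. At a state of the first MDP, let $\omega_1$ and $\omega_2$ be the blocks of $n$ costs of actions 1 and 2. Keep the first block with probability $\frac12[1+f(\omega_1)-f(\omega_2)]$, and otherwise keep the second. Raise all other costs at that state to 1.

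The kept action is uniform on $\{1,2\}$. Given that action, the kept block has law $(1+f-\mathbb E_Pf)P$. Since $\mathbb E_P(\Lambda-1)=0$, the total variation between this law and $P'$ is at most

$$\mathbb E_P|\Lambda-1-f|\le P(B)+P'(B)\le\frac1{10M}.$$

Applying the operation independently at all states yields data within $1/10$ of the data of the second, random, MDP.

Fix a state $x$. A successful learner returns $\hat V(x)\ge H/2-\varepsilon$ with probability at least $2/3$ on the original data. If it is monotone, it does so on the raised data too. But success on the second MDP bounds this probability by $1/3+1/10$, a contradiction. ∎

For fixed $H$, $A$ and sufficiently small $\varepsilon$, monotone learners thus need at least a constant times $1/(\varepsilon^2\ln M)$ experiences per pair, while the Corollary requires only $M^{-1/A}/\varepsilon^2$ up to logarithms. The gain is available, but no adjustment of the parameters of (1) made independently of the costs can obtain it.

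## 6 Related Literature

Aggregation that preserves action values is well understood [6, 13], and recent work treats the related case of known symmetries [7]. The variance recursion behind (7) adapts the one used in [1] for unstructured problems.

The closest work on assumptions about $V^*$ alone is TensorPlan, by Weisz et al. [15]. The idea of multiplying Bellman residuals over actions and choosing the most optimistic consistent candidate is theirs. Their planner can query a simulator repeatedly at a state, and its complexity does not depend on the number of states. Theorem 1 shows that a dependence of order $M^{1-1/A}$ is unavoidable for an agent confined to a trajectory. It also shows that the degree $A$ of the product reflects a statistical barrier.

Xie and Jiang [16] learn from a finite class of candidates for $Q^*$, under a strong coverage condition, with sample size independent of the number of states. With uniform sampling, the MDPs of Theorem 1(a) satisfy that condition and have only two possible functions $V^*$. Hence no such guarantee holds for optimal costs. Foster et al. [3] prove a lower bound polynomial in the number of states for action value classes under weaker coverage. Kong, Valiant and Brunskill [4] show that the optimal value of a linear contextual bandit can be estimated with fewer samples than a good policy requires. To our knowledge, the exponent $1/A$ has not appeared in these settings.

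Estimating one quantity shared by many groups with their own nuisance parameters goes back to Neyman and Scott [10]. Lower bounds from priors with matching moments follow [5, 2]. The parabolas of Section 3.1 are adapted from the one-in-a-box theorem of Minsky and Papert [8]. The use of monotone changes to make an estimation problem harder is familiar from semirandom models [9].

## 7 Summary

We determined how far assumptions on optimal costs can accelerate their estimation from evenly distributed experience. For small errors and fixed numbers of cells and actions, equal costs within cells of $M$ states give a worst-case gain of $M^{1/A}$, and known differences give $\max\{1,M^{1/A}/H\}$, up to logarithms. Monotone learners, including spreading and replay with schedules independent of the costs, gain no power of $M$.

These results concern the estimation of costs, and we claim no gain for finding a policy. The constants are far from practical, and the estimator takes time exponential in the number $m$ of cells. Whether the factor $m^{1/A}$ is necessary, and whether the rates can be attained efficiently for large $m$, remain open.
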